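# Which statistics admit symmetrization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the statistics of $n$ variables from a convex body whose uniform deviation is bounded by a multiple of the Rademacher average, for all finite function classes and all independent, not necessarily identically distributed samples. The coordinatewise Lipschitz constant and an averaged interaction seminorm determine the best multiple up to a factor of order $\sqrt{\ln(n+1)}$, and this factor cannot be removed. If the inequality is required for sums of the statistic over any number of batches, or at all confidence levels, the characterization is exact up to universal constants.

## 1 Introduction

This note asks which statistics can replace the arithmetic mean in the symmetrization inequality, and gives conditions that are necessary as well as sufficient. Fix a compact convex set $\mathcal U\subset\mathbb R^d$ with nonempty interior and a bounded measurable $f:\mathcal U^n\to\mathbb R$. Let $\mathbf X=(X_1,\dots,X_n)$ have independent coordinates in some space $\mathcal X$, and let $\mathcal H$ be a finite class of measurable functions $h:\mathcal X\to\mathcal U$. Write
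$$\mathbf X_h=(h(X_1),\dots,h(X_n)),\qquad \mathcal H(\mathbf X)=\{\mathbf X_h:h\in\mathcal H\}\subset\mathbb R^{dn},\qquad Z_h=\mathbb Ef(\mathbf X_h)-f(\mathbf X_h).$$
For finite $T\subset\mathbb R^N$ put $R(T)=\mathbb E\max_{\mathbf t\in T}\langle\boldsymbol\epsilon,\mathbf t\rangle$, where $\boldsymbol\epsilon$ is a vector of independent random signs. Define $G(T)$ in the same way with a standard normal vector.

The *symmetrization constant* $S(f)\in[0,\infty]$ is the least number such that
$$\mathbb E\max_{h\in\mathcal H}Z_h\le S(f)\;\mathbb ER(\mathcal H(\mathbf X))\tag{1}$$
for all $\mathcal X$, $\mathbf X$ and $\mathcal H$. For the arithmetic mean on $[0,1]^n$ the classical bound is $S(f)\le 2/n$ (see [2]).

Let $D^k_{yy'}f(\mathbf x)$ be the value of $f$ with $x_k$ replaced by $y$, minus its value with $x_k$ replaced by $y'$. With Euclidean norms, set
$$M_{Lip}(f)=\sup_{k,\mathbf x,y\ne y'}\frac{D^k_{yy'}f(\mathbf x)}{\|y-y'\|},\qquad J_{Lip}(f)=n\sup_{k\neq l,\mathbf x,y\ne y',z,z'}\frac{D^l_{zz'}D^k_{yy'}f(\mathbf x)}{\|y-y'\|}.$$
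For $\mathcal U=[0,1]$, Maurer [12] proved (1) with $G$ in place of $R$ and a constant of order $M_{Lip}+J_{Lip}$, following a version for smooth $f$ in [11]. Maurer and Pontil [13] obtained the constant $\sqrt{2\pi}(2M_{Lip}+J_{Lip})$, again with $G$, for every $d$.

These results do not say when (1) fails. They also miss simple statistics such as $n^{-1}\sum_k x_kx_{k+1}$, for which $J_{Lip}=1$. The right measure of interaction turns out to be the fluctuation of the response of $f$ to a deterministic shift of its arguments.

**Definition 1** *For a bounded function $\xi$ of independent variables $Y_1,\dots,Y_n$ let*
$$[\xi]_{lin}^2=\sum_l\operatorname{Var}\mathbb E[\xi\mid Y_l],\qquad[\xi]^2_{var}=\operatorname{Var}\xi,$$
*and let $[\xi]_{sg}$ be the least $s\geq0$ with $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. With $\Delta_{\mathbf u}f(\mathbf x)=f(\mathbf x+\mathbf u)-f(\mathbf x)$ and $\bullet\in\{lin,var,sg\}$ define*
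$$J_\bullet(f)=\sup_{\mathbf Y,\mathbf u}\frac{[\Delta_{\mathbf u}f(\mathbf Y)]_\bullet}{\|\mathbf u\|}.$$
*The supremum is over deterministic $\mathbf u\neq0$ and random $\mathbf Y=(Y_1,\dots,Y_n)$ with independent coordinates, such that $\mathbf Y$ and $\mathbf Y+\mathbf u$ lie in $\mathcal U^n$.*

These are seminorms, and $J_{lin}\le J_{var}\le J_{sg}$. The letters $c$ and $C$ denote positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$. In particular nothing depends on $n$, $d$ or $\mathcal U$ unless it is displayed. Let $S_{pair}(f)$ be the best constant in (1) for classes of two functions.

**Theorem 2** *For every bounded measurable $f:\mathcal U^n\to\mathbb R$,*
$$c\big(M_{Lip}(f)+J_{lin}(f)\big)\le S(f)\le C\big(M_{Lip}(f)+\sqrt{\ln(n+1)}\,J_{lin}(f)\big),\tag{2}$$
$$S_{pair}(f)\asymp M_{Lip}(f)+J_{var}(f).\tag{3}$$
*The logarithm cannot be removed: for every large square $n$ there is $f:[0,1]^n\to\mathbb R$ with $M_{Lip}(f)+J_{var}(f)\le C$ and $S(f)\ge c\sqrt{\ln n}$.*

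Two natural strengthenings of (1) can be characterized without a gap. The first concerns objectives which add up a statistic over batches of data. Put
$$f^{\oplus m}(\mathbf x^1,\dots,\mathbf x^m)=\sum_{i=1}^mf(\mathbf x^i),\qquad S_{batch}(f)=\sup_mS(f^{\oplus m}).$$
The second concerns confidence bounds relative to a reference function. Let $S_{tail}(f)$ be the least $K$ such that, for all $\mathbf X$, $\mathcal H$, $h_0\in\mathcal H$ and $q\ge1$,
$$\Pr\Big\{\max_h\,(Z_h-Z_{h_0})>K\,\big\|\max_h\langle\boldsymbol\epsilon,\mathbf X_h-\mathbf X_{h_0}\rangle\big\|_{L_q}\Big\}\le e^{-q}.$$

**Theorem 3** *For every bounded measurable $f:\mathcal U^n\to\mathbb R$,*
$$S(f)\le S_{batch}(f)\asymp S_{tail}(f)\asymp M_{Lip}(f)+J_{sg}(f).$$

Some remarks:

1. If $f$ is $C^1$, then $\Delta_{\mathbf u}f$ can be replaced by $\langle\mathbf u,\nabla f\rangle$ in Definition 1. So $J_{var}^2$ is the largest eigenvalue which the covariance of the gradient can have under a product measure. Theorem 3 says that the gradient must have bounded coordinates and be subgaussian under all product measures.

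2. The proof of (2) needs only variables $Y_l$ with two values $y_l,y_l'$, taken with probabilities $p_l,1-p_l$. For $C^1$ functions and $d=1$, the seminorm $J_{lin}$ then becomes the largest operator norm of the matrices
$$\Big(\sqrt{p_l(1-p_l)}\;\mathbb E\,D^l_{y_ly_l'}\partial_kf(\mathbf Y)\Big)_{l,k}.$$
In this averaged sense weak interaction is *necessary* for symmetrization.

3. If (1) holds for all classes of two functions, then by Theorem 2 it holds for all classes, at the cost of a factor $C\sqrt{\ln(n+1)}$. We do not determine $S(f)$ for a single $f$ more closely than this, and we do not compute the universal constants.

4. Both theorems remain true with Gaussian variables in place of signs. The upper bounds carry over because $R\le\sqrt{\pi/2}\,G$, and likewise in $L_q$. The lower bounds use only that the signs are subgaussian.

5. As in [11, 12, 13], the $X_k$ may have different laws, and our lower bounds use this. For iid samples, or with an additive error term, weaker conditions can suffice. For example, permutation invariant statistics can be treated by uniform Wasserstein estimates such as [1]. An additive error $o(m)$ does not help for $f^{\oplus m}$, however. Taking independent copies of a sample and the product of the classes multiplies both sides of (1) by the number of copies, so such an error can be removed.

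The following sufficient condition involves no expectations. Let
$$J_{op}(f)=\sup\frac1{\|\mathbf u\|}\Big(\sum_l\big(D^l_{z_lx_l}\Delta_{\mathbf u}f(\mathbf x)\big)^2\Big)^{1/2},$$
with the supremum over $\mathbf u\ne0$ and $\mathbf x,\mathbf z,\mathbf x+\mathbf u,\mathbf z+\mathbf u\in\mathcal U^n$. For $C^1$ functions this is the largest operator norm of the matrices $(D^l_{z_lx_l}\partial_kf(\mathbf x))_{l,k}$.

**Corollary 4** *We have $S_{batch}(f)\le C(M_{Lip}(f)+J_{op}(f))$ and $J_{op}(f)\le2M_{Lip}(f)+J_{Lip}(f)$.*

This contains the inequalities of [12, 13] up to constants. Since the conditions are two-sided, we can also obtain sharp orders and negative results.

**Proposition 5** *Let $\mathcal U=[0,1]$.*

*(i) If $f$ is a polynomial of degree $D\geq1$, then $M_{Lip}(f)\le S(f)\le CD^2M_{Lip}(f)$.*

*(ii) Let $n\ge400$ and $0\le\zeta\le1/20$. Let $F$ equal $1$ on $[0,\frac12-\zeta]$, equal $0$ on $(\frac12+\zeta,1]$, and be linear in between. Consider the smoothly trimmed mean $f(\mathbf x)=n^{-1}\sum_iF(i/n)x_{(i)}$, where $x_{(1)}\le\dots\le x_{(n)}$ are the ordered coordinates. Then $S(f)\asymp1/(n\sqrt\zeta)$ if $\zeta\ge n^{-1/2}$, and $S(f)\ge cn^{-3/4}$ otherwise.*

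*(iii) For every large even $n$ there is a smooth $f:\mathbb R^n\to\mathbb R$ with $\max_k|\partial_kf|\le C$ and $\sum_{k\ne l}(\partial_{kl}f)^2\le C$ everywhere, whose restriction to $[0,1]^n$ has $S_{pair}(f)\ge cn^{1/4}$.*

By (i), polynomials of bounded degree need no interaction condition. For weights as in (ii), the bound in [13] has order $1/(n\zeta)$. Part (ii) gives the true order for $\zeta\ge n^{-1/2}$, and shows that a constant of order $1/n$ is impossible without smoothing. Part (iii) answers in the negative a question in [11, Remark 3 after Theorem 1], which asks whether a pointwise bound on the Hilbert–Schmidt norm of the mixed derivatives is enough.

## 2 Proof of Theorems 2 and 3

For the upper bounds we follow [11, 12] in conditioning on a double sample and comparing the resulting process on the cube with a Gaussian process. We use three known results. The first is Talagrand's comparison theorem [14, Theorem 2.1.5].

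**Theorem 6** *If $T\subset\mathbb R^N$ is finite and the centered variables $(W_{\mathbf t})_{\mathbf t\in T}$ satisfy $[W_{\mathbf t}-W_{\mathbf s}]_{sg}\le\|\mathbf t-\mathbf s\|$, then $\mathbb E\max_{\mathbf t}W_{\mathbf t}\le CG(T)$.*

The second is due to Bednorz and Latała [3]. It has been used before to pass from Gaussian to Rademacher bounds, for instance in [5].

**Theorem 7** *For finite $T\subset\mathbb R^N$ one can write each $\mathbf t\in T$ as $\mathbf t^1+\mathbf t^2$, so that*
$$\max_{\mathbf t\in T}\|\mathbf t^1\|_1+G(\{\mathbf t^2:\mathbf t\in T\})\le CR(T).$$

The third follows from [4, Theorem 5.3], applied to $g$ and $-g$. We write $\sigma^{(l)}$ for $\sigma\in\{-1,1\}^n$ with its $l$-th sign reversed.

**Theorem 8** *If $g:\{-1,1\}^n\to\mathbb R$ satisfies $\sum_l(g(\sigma)-g(\sigma^{(l)}))^2\le v^2$ for all $\sigma$, then $[g]_{sg}\le Cv$ under the uniform law.*

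We also need the fact that fluctuation bounds improve when they hold for all product measures at once. This is proved in Section 3.

**Theorem 9** *Let $g$ be bounded and measurable on a product of $n$ spaces, and let $\mathbf Y$ range over all random elements of this product with independent coordinates. Then*

*(i)* $\ \sup_{\mathbf Y}[g(\mathbf Y)]_{var}\le C\sup_{\mathbf Y}\mathbb E|g(\mathbf Y)-\mathbb Eg(\mathbf Y)|$,

*(ii)* $\ \sup_{\mathbf Y}[g(\mathbf Y)]_{sg}\le C\sqrt{\ln(n+1)}\,\sup_{\mathbf Y}[g(\mathbf Y)]_{lin}$.

We use freely that $[\cdot]_{var}$ and $[\cdot]_{sg}$ do not increase under conditional expectation, and that $[\xi]_{sg}$ is equivalent to the other usual subgaussian norms of $\xi-\mathbb E\xi$.

For a function $g$ on $\{-1,1\}^n$ let $\bar g$ be its multi-affine extension to $[-1,1]^n$. If $\sigma$ has independent coordinates and mean $\mathbf w$, then $\mathbb Eg(\sigma)=\bar g(\mathbf w)$ and
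$$[g(\sigma)]_{lin}^2=\sum_l(1-w_l^2)\,(\partial_l\bar g(\mathbf w))^2\le\operatorname{Var}g(\sigma).\tag{4}$$

For $\mathbf t=(\mathbf x,\mathbf x')$, let $\mathbf t^\sigma$ have $k$-th coordinate $x_k$ if $\sigma_k=1$ and $x_k'$ otherwise. Let $\mathbf Y'$ be an independent copy of $\mathbf Y$, put $\mathbf t=(\mathbf Y,\mathbf Y')$, and let $\sigma$ be uniform and independent of $\mathbf t$. Then $(\mathbf t^\sigma,\mathbf t^{-\sigma})$ has the law of $(\mathbf Y,\mathbf Y')$. Jensen's inequality therefore gives, for bounded $g$ on a product space,
$$[g(\mathbf Y)]_{sg}\le[g(\mathbf Y)-g(\mathbf Y')]_{sg}\le2\sup_{\mathbf t}\,[g(\mathbf t^\sigma)]_{sg},\tag{5}$$
where the last seminorm refers to $\sigma$ alone.

Definition 1 controls only deterministic shifts, while two functions in $\mathcal H$ differ by an amount that depends on the data. The next lemma bridges this gap. It conditions on a noisy copy of the data, which makes the direction deterministic and leaves a product measure. Noisy copies are used in a related way in [9].

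**Lemma 10** *Let $\bullet\in\{var,sg\}$. Let $V:\{-1,1\}^n\to(\mathbb R^d)^n$ satisfy $\|V_k\|\le M$ for all $k$, and $[\langle\mathbf u,V\rangle]_\bullet\le J\|\mathbf u\|$ for all $\mathbf u$ and under every product law. Then, for uniform $\sigma$ and all $\beta\in(\mathbb R^d)^n$,*
$$\Big[\sum_k\sigma_k\langle\beta_k,V_k(\sigma)\rangle\Big]_\bullet\le C(M+J)\|\beta\|.$$

**Proof.** Obtain $\tau$ from $\sigma$ by reversing each sign independently with probability $1/4$. Then $\tau$ is uniform and $\mathbb E[\tau\mid\sigma]=\sigma/2$. Given $\tau$, the vector $\sigma$ has the product law with mean $\tau/2$. Put
$$A=\sum_k\tau_k\langle\beta_k,V_k(\sigma)\rangle,\qquad B(\tau)=\mathbb E[A\mid\tau]=\sum_k\tau_k\langle\beta_k,\bar V_k(\tau/2)\rangle.$$
The variable in the lemma is $2\mathbb E[A\mid\sigma]$, so it suffices to bound $[A]_\bullet$. The hypothesis, applied conditionally on $\tau$ with $\mathbf u=(\tau_k\beta_k)_k$, gives $[A-B]_\bullet\le J\|\beta\|$.

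To bound $B$, fix $\tau$ and let $g=\langle\mathbf u,V\rangle$ with this fixed $\mathbf u$. Then
$$B(\tau)-B(\tau^{(l)})=\tau_l\,\partial_l\bar g(\tau/2)+2\tau_l\langle\beta_l,\bar V_l(\tau^{(l)}/2)\rangle.$$
By (4) and the hypothesis, $\sum_l(\partial_l\bar g(\tau/2))^2\le\frac43J^2\|\beta\|^2$. The second term is at most $2M\|\beta_l\|$ in absolute value. Hence
$$\sum_l\big(B(\tau)-B(\tau^{(l)})\big)^2\le4(M+J)^2\|\beta\|^2$$
for every $\tau$. Theorem 8 gives $[B]_{var}\le[B]_{sg}\le C(M+J)\|\beta\|$. ■

For the rest of this section we abbreviate $M=M_{Lip}(f)$ and $J_\bullet=J_\bullet(f)$. In upper bounds we may assume $M<\infty$, so that $f$ is continuous.

**Lemma 11** *For $\bullet\in\{var,sg\}$, $\mathbf s,\mathbf t\in\mathcal U^{2n}$ and uniform $\sigma$,*
$$[f(\mathbf t^\sigma)-f(\mathbf s^\sigma)]_\bullet\le C(M+J_\bullet)\|\mathbf t-\mathbf s\|.$$

**Proof.** By continuity we may assume that $\mathbf s$ and $\mathbf t$ are interior points. Let $f_\eta$ be the convolution of $f$ with a smooth probability density supported in a ball of small radius $\eta$. Fix $\mathbf r$ on the segment from $\mathbf s$ to $\mathbf t$, and put $V(\sigma)=\nabla f_\eta(\mathbf r^\sigma)$. Then $\|V_k\|\le M$.

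The function $\langle\mathbf u,V\rangle$ is the limit, as $\delta\to0$, of averages over $\mathbf v$ of $\delta^{-1}\Delta_{\delta\mathbf u}f(\mathbf r^\sigma+\mathbf v)$. Under any product law of $\sigma$, the vector $\mathbf r^\sigma+\mathbf v$ has independent coordinates. So $V$ satisfies the hypothesis of Lemma 10 with $J=J_\bullet$.

Write $\mathbf t-\mathbf s=(\alpha+\beta,\alpha-\beta)$, so that $\|\alpha\|,\|\beta\|\le\|\mathbf t-\mathbf s\|$. The derivative of $\mathbf r\mapsto f_\eta(\mathbf r^\sigma)$ in the direction $\mathbf t-\mathbf s$ is
$$\langle\alpha,V(\sigma)\rangle+\sum_k\sigma_k\langle\beta_k,V_k(\sigma)\rangle.$$
By Lemma 10 its seminorm is at most $C(M+J_\bullet)\|\mathbf t-\mathbf s\|$. Integrate along the segment and let $\eta\to0$. ■

**Lemma 12** *$S(f)\le C(M+J_{sg})$ and $S_{pair}(f)\le C(M+J_{var})$.*

**Proof.** Let $\mathbf X'$ be an independent copy of $\mathbf X$, and put
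$$T=\{(\mathbf X_h,\mathbf X_h'):h\in\mathcal H\},\qquad W_{\mathbf t}=f(\mathbf t^\sigma)-f(\mathbf t^{-\sigma}).$$
Jensen's inequality and the invariance under exchanges of $X_k$ and $X'_k$ give
$$\mathbb E\max_hZ_h\le\mathbb E_{\mathbf X,\mathbf X'}\mathbb E_\sigma\max_{\mathbf t\in T}W_{\mathbf t}.$$
We condition on $T$, noting that $R(T)\le R(\mathcal H(\mathbf X))+R(\mathcal H(\mathbf X'))$. The process $W$ is defined and centered on all of $\mathcal U^{2n}$. By the definition of $M$ and by Lemma 11,
$$|W_{\mathbf t}-W_{\mathbf s}|\le M\sum_{j=1}^{2n}\|t_j-s_j\|,\qquad[W_{\mathbf t}-W_{\mathbf s}]_\bullet\le C(M+J_\bullet)\|\mathbf t-\mathbf s\|.\tag{6}$$

Decompose $T$ by Theorem 7, and let $P$ be the nearest point projection onto $\mathcal U^{2n}$. It acts as a contraction on each of the $2n$ blocks, and it fixes the points of $T$. Hence the first inequality in (6) gives $|W_{\mathbf t}-W_{P\mathbf t^2}|\le M\|\mathbf t^1\|_1$. By the second inequality, Theorem 6 applies to a multiple of the process $\mathbf t^2\mapsto W_{P\mathbf t^2}$. Therefore
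$$\mathbb E_\sigma\max_{\mathbf t\in T}W_{\mathbf t}\le M\max_{\mathbf t}\|\mathbf t^1\|_1+C(M+J_{sg})\,G(\{\mathbf t^2\})\le C(M+J_{sg})R(T).$$

If $T=\{\mathbf s,\mathbf t\}$, the left side equals $\frac12\mathbb E|W_{\mathbf t}-W_{\mathbf s}|$. This is at most $C(M+J_{var})\|\mathbf t-\mathbf s\|$ by (6), and $\|\mathbf t-\mathbf s\|\le CR(T)$ by Khintchine's inequality. ■

For the lower bounds we use two kinds of classes $\{h,g\}$. Both are available because $X_k$ can carry its index $k$, so that $h$ and $g$ may act differently on different coordinates.

- In a *swap pair*, $\mathbf X_h$ and $\mathbf X_g$ agree with a fixed $\mathbf x$ outside coordinate $k$. There they take the values $(y,y')$ or $(y',y)$, each with probability $1/2$. Then $Z_h-Z_g=\pm D^k_{yy'}f(\mathbf x)$ and $\|\mathbf X_h-\mathbf X_g\|=\|y-y'\|$.
- In a *shift pair*, $\mathbf X_h=\mathbf Y+\mathbf u$ and $\mathbf X_g=\mathbf Y$. Then $Z_h-Z_g=\mathbb E\Delta_{\mathbf u}f(\mathbf Y)-\Delta_{\mathbf u}f(\mathbf Y)$ and $\|\mathbf X_h-\mathbf X_g\|=\|\mathbf u\|$.

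**Proof of Theorem 2.** For a class of two functions, the left side of (1) is $\frac12\mathbb E|Z_h-Z_g|$. The Rademacher average is at most $\frac12\|\mathbf X_h-\mathbf X_g\|$. Swap pairs therefore give $M\le S_{pair}(f)$, and shift pairs give
$$\mathbb E|\Delta_{\mathbf u}f(\mathbf Y)-\mathbb E\Delta_{\mathbf u}f(\mathbf Y)|\le S_{pair}(f)\|\mathbf u\|$$
for all admissible $\mathbf Y$ and $\mathbf u$.

Apply Theorem 9 to $\Delta_{\mathbf u}f$ on the product of the sets $\mathcal U\cap(\mathcal U-u_k)$. Part (i) gives $J_{var}\le CS_{pair}(f)$. With Lemma 12 this proves (3), and hence the lower bound in (2). Part (ii) gives $J_{sg}\le C\sqrt{\ln(n+1)}J_{lin}$, and Lemma 12 yields the upper bound in (2). The example is constructed at the end of Section 3. ■

The next proof uses independent repetitions to force Gaussian tails, in the spirit of Gozlan's characterization of dimension-free concentration [8].

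**Proof of Theorem 3.** The square of $[\cdot]_{sg}$ is subadditive over independent summands. So $J_{sg}(f^{\oplus m})\le J_{sg}$, and clearly $M_{Lip}(f^{\oplus m})=M$. Lemma 12 gives $S_{batch}(f)\le C(M+J_{sg})$.

Next we show $S_{tail}(f)\le9S_{batch}(f)$. Given $\mathbf X,\mathcal H,h_0$ and $q$, define the nonnegative variables
$$\xi=\max_h(Z_h-Z_{h_0}),\qquad\rho=\max_h\langle\boldsymbol\epsilon,\mathbf X_h-\mathbf X_{h_0}\rangle.$$
Take $m=\lceil e^q\rceil$ independent copies of $\mathbf X$ as batches. Consider the class whose members apply some $h\in\mathcal H$ to one batch and $h_0$ to all the others. Subtracting the contribution of $h_0$, which has mean zero, turns (1) for $f^{\oplus m}$ into
$$\mathbb E\max_{i\le m}\xi_i\le S_{batch}(f)\,\mathbb E\max_{i\le m}\rho_i\le2e\,S_{batch}(f)\|\rho\|_{L_q}.$$
Here $\xi_i$ and $\rho_i$ are independent copies of $\xi$ and $\rho$, and we used $m^{1/q}\le2e$. If $\Pr\{\xi>t\}>e^{-q}$ for some $t\geq0$, the left side exceeds $(1-1/e)t$. Since $2e/(1-1/e)<9$, the claim follows.

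Finally let $K=S_{tail}(f)$. Swap pairs with $q=1$ give $M\le K$, because $1/2>1/e$. Apply the definition of $K$ to shift pairs, with either member as $h_0$. Since $\|\langle\boldsymbol\epsilon,\mathbf u\rangle\|_{L_q}\le\sqrt q\|\mathbf u\|$, we obtain
$$\Pr\big\{|\Delta_{\mathbf u}f(\mathbf Y)-\mathbb E\Delta_{\mathbf u}f(\mathbf Y)|>K\sqrt q\,\|\mathbf u\|\big\}\le2e^{-q},\qquad q\ge1.$$
Hence $J_{sg}\le CK$. ■

**Proof of Corollary 4.** Theorem 8 and (5), applied to $\Delta_{\mathbf u}f$, give $J_{sg}\le CJ_{op}(f)$. The first claim then follows from Theorem 3. For the second, perform the shift by $\mathbf u$ one coordinate at a time, beginning with coordinate $l$. This gives
$$|D^l_{z_lx_l}\Delta_{\mathbf u}f(\mathbf x)|\le2M\|u_l\|+\frac{J_{Lip}(f)}n\sum_{k\ne l}\|u_k\|.$$
Take the Euclidean norm over $l$ and use the Cauchy–Schwarz inequality. ■

## 3 Proof of the self-improvement, Theorem 9

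Part (i) is the stopping argument of John and Nirenberg [10]. It applies because fixing some coordinates of a product measure gives another product measure.

**Proof of (i).** Normalize the supremum on the right to be at most $1$. Laws supported on two points which differ in one coordinate show that changing one argument changes $g$ by at most $2$. So the martingale $N_k=\mathbb E[g(\mathbf Y)\mid Y_1,\dots,Y_k]$ has increments bounded by $2$.

Let $\nu$ be the first $k$ with $|N_k-N_0|>4$. Doob's inequality gives $\Pr\{\nu\le n\}\le1/4$, and on this event $|N_\nu-N_0|\le6$. Conditionally on the history up to time $\nu$, the vector $\mathbf Y$ has a product law, under which $g(\mathbf Y)$ has mean $N_\nu$. Thus the function
$$\phi(t)=\sup_{\mathbf Y}\Pr\{|g(\mathbf Y)-\mathbb Eg(\mathbf Y)|>t\}$$
satisfies $\phi(t+6)\le\phi(t)/4$ for $t\ge0$. It decays exponentially, which bounds the variance. ■

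For part (ii) we generate a random vertex of the cube by a martingale. This technique is familiar from stochastic localization; see for example [7].

**Proof of (ii).** By (5), (4) and scaling, it suffices to prove $[g]_{sg}\le C\sqrt{\ln(n+1)}$ under the uniform law, when $g:\{-1,1\}^n\to\mathbb R$ satisfies
$$\sum_l(1-w_l^2)(\partial_l\bar g(\mathbf w))^2\le1\qquad\text{for all }\mathbf w\in[-1,1]^n.\tag{7}$$

First let $\sigma$ and $\sigma'$ be vertices which differ in $\kappa$ coordinates. Join them by the path with $w_l=\sigma_l\cos\theta$ in these coordinates, for $0\le\theta\le\pi$. By (7) and Cauchy–Schwarz, the derivative of $\bar g$ along the path is at most $\sqrt\kappa$ in absolute value. So
$$|g(\sigma)-g(\sigma')|\le\pi\sqrt\kappa.\tag{8}$$

Now let $w_1(s),\dots,w_n(s)$ be independent Wright–Fisher martingales in $[-1,1]$. They start at $0$ and solve $dw_l=\sqrt{1-w_l^2}\,dB_l$ with independent Brownian motions $B_l$. Itô's formula gives $\mathbb E(1-w_l(s)^2)=e^{-s}$.

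Since $\bar g$ is multi-affine, $\bar g(\mathbf w(s))$ is a continuous martingale. By (7) its quadratic variation at time $s$ is at most $s$. With $\mathbf w=\mathbf w(\ln n)$ we therefore have
$$[\bar g(\mathbf w)]_{sg}\le\sqrt{\ln n}.\tag{9}$$

Given $\mathbf w$, draw $\sigma$ and $\sigma'$ independently from the product law with mean $\mathbf w$. Unconditionally $\sigma$ is uniform, and the pairs $(\sigma_l,\sigma'_l)$ are independent with $\Pr\{\sigma_l\ne\sigma_l'\}=1/(2n)$. The number $\kappa$ of disagreements thus satisfies $\mathbb Ee^\kappa\le e$, and (8) gives $[g(\sigma)-g(\sigma')]_{sg}\le C$. Since
$$g(\sigma)-\bar g(\mathbf w)=\mathbb E[g(\sigma)-g(\sigma')\mid\sigma,\mathbf w],$$
the same bound holds for $g(\sigma)-\bar g(\mathbf w)$. Adding (9) completes the proof. ■

The example in Theorem 2 rests on the classical fact that the logarithm has bounded mean oscillation but only exponential tails.

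**Lemma 13** *If $L$ is a constant plus a sum of independent $[0,1]$-valued variables, then $\operatorname{Var}\ln(1+|L|)\le C$.*

**Proof.** Let $s^2=\operatorname{Var}L$ and $a=\max\{1,s,|\mathbb EL|\}$. Markov's inequality gives $\Pr\{1+|L|>ae^t\}\le3e^{-t}$.

For the lower tail let $1\le b\le a/2$. The Berry–Esseen theorem gives $\Pr\{|L|\le b\}\le Cb/s$. If $a\neq s$, then $a=|\mathbb EL|$, and Chebyshev's inequality also bounds this probability by $4s^2/a^2$. In either case it is at most $C(b/a)^{2/3}$. Since $1+|L|\ge1$, it follows that $\ln(1+|L|)-\ln a$ has exponential tails with universal constants. ■

**The example in Theorem 2.** Let $n=r^2$. Define $f_0:[0,1]^r\to\mathbb R$ and $f:[0,1]^n\to\mathbb R$ by
$$f_0(\mathbf x)=r^{-1/2}\int_0^{L(\mathbf x)}\ln(1+|v|)\,dv,\qquad L(\mathbf x)=\sum_{k=1}^r\Big(x_k-\frac12\Big),\qquad f=f_0^{\oplus r}.$$
Every partial derivative of $f_0$ equals $r^{-1/2}\ln(1+|L|)$. So $M_{Lip}(f)\le1$, and Lemma 13 gives $J_{var}(f)\le J_{var}(f_0)\le C$.

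Let the coordinates of $\mathbf Y$ be independent and uniform on $\{1/4,3/4\}$. Let $\mathbf u^i$ be $r^{-1/2}$ times the indicator of batch $i$, and let $\xi_i$ be the value of $\ln(1+|L|)$ on that batch. Apply (1) to the class $\{\mathbf Y+\delta\mathbf u^i:i\le r\}$, divide by $\delta$, and let $\delta\to0$. This gives
$$\mathbb E\xi_1-\mathbb E\min_i\xi_i\le S(f)\,R(\{\mathbf u^1,\dots,\mathbf u^r\})\le S(f)\sqrt{2\ln r}.$$
For large $r$ we have $\mathbb E\xi_1\ge c\ln r$. In each batch, independently, $|L|\le1$ with probability at least $c/\sqrt r$. Hence
$$\mathbb E\min_i\xi_i\le\ln2+e^{-c\sqrt r}\ln(1+r)\le C,$$
and $S(f)\ge c\sqrt{\ln n}$ follows. ■

## 4 Proof of Proposition 5

**Proof of (i).** The lower bound was shown with swap pairs. Let $p$ be a polynomial of degree at most $D$ with $|p|\le M$ on $[0,1]^n$. Markov's inequality for univariate polynomials, applied on a segment, gives
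$$|\langle\nabla p(\mathbf x),\mathbf y-\mathbf x\rangle|\le2D^2M\qquad\text{for }\mathbf x,\mathbf y\in[0,1]^n.$$
Choosing for $\mathbf y$ two suitable opposite vertices, we get $\sum_k|\partial_kp(\mathbf x)|\le4D^2M$.

Take $M=M_{Lip}(f)$ and consider the matrix $(D^l_{z_lx_l}\partial_kf(\mathbf x))_{l,k}$. The choice $p=\partial_lf$ bounds its absolute row sums by $4D^2M$. For column $k$, let $p$ be the multi-affine function on $[0,1]^n$ whose vertex values are the values of $\partial_kf$ on $\prod_l\{x_l,z_l\}$. It has degree at most $D$ and is bounded by $M$, so the absolute column sums obey the same bound. The Schur test gives $J_{op}(f)\le4D^2M$, and Corollary 4 applies. ■

**Proof of (ii).** Put $a_i=F(i/n)/n$. Then $M_{Lip}(f)=1/n$, and for $\zeta>0$
$$\sum_i(a_{i+1}-a_i)^2\le\frac1{2\zeta n^3}.$$
At a point without ties, $\partial_kf=a_i$, where $i$ is the rank of $x_k$. Changing $x_l$ changes every other rank by at most one. So the off-diagonal part of the matrix $(D^l_{z_lx_l}\partial_kf(\mathbf x))_{l,k}$ has squared Hilbert–Schmidt norm at most
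$$2n\sum_i(a_{i+1}-a_i)^2\le\frac1{\zeta n^2}.$$
Its diagonal entries are at most $1/n$ in absolute value. Integrating along segments with only finitely many ties, and then using continuity, we get $J_{op}(f)\le1/n+1/(n\sqrt\zeta)$. Corollary 4 gives the upper bound.

For the lower bounds let $\mu=\max\{\zeta n,\sqrt n\}$ and $r=\lceil6\mu\rceil\le n/2$. Let $r$ coordinates of $\mathbf Y$ equal $1/2$, and let the others be independent and uniform on $\{0,1\}$. Let $\mathbf u$ be $1/4$ times the indicator of the $r$ constant coordinates. If $N$ is the number of zeros in $\mathbf Y$, then
$$\Delta_{\mathbf u}f(\mathbf Y)=\tfrac14A(N),\qquad A(N)=a_{N+1}+\dots+a_{N+r}.$$
The function $A$ is nonincreasing. When $|N-(n-r)/2|\le\sqrt n$, we have $A(N+1)-A(N)=a_{N+r+1}-a_{N+1}=-1/n$. Since $N$ is binomial with mean $(n-r)/2$ and standard deviation of order $\sqrt n$, it follows that $[A(N)]_{var}\ge c/\sqrt n$. As $\|\mathbf u\|=\sqrt r/4$, we obtain $J_{var}(f)\ge c/\sqrt{n\mu}$. Both lower bounds now follow from (3). ■

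**Proof of (iii).** Let $n=2r$. For $\mathbf x,\mathbf y\in\mathbb R^r$ put
$$A=r^{-3/4}\sum_ky_k,\qquad B=r^{-1/2}\sum_k\cos\pi x_k,\qquad Q=r^{-1/2}\sum_k\sin^2\pi x_k,$$
$$f(\mathbf x,\mathbf y)=\sqrt r\,e^{-Q}\sin A\,\sin B.$$
Each first partial derivative of $f$ is bounded by $2\pi$. The Hessians of $A$, $B$ and $Q$ are diagonal, and
$$\|\nabla A\|+\|\nabla B\|+\|\nabla Q\|\le r^{-1/4}(1+3\pi\sqrt Q).$$
The second derivatives of $e^{-Q}\sin A\sin B$ with respect to $(A,B,Q)$ are bounded by $e^{-Q}$. The chain rule therefore gives
$$\Big(\sum_{k\ne l}(\partial_{kl}f)^2\Big)^{1/2}\le e^{-Q}(1+3\pi\sqrt Q)^2\le C.$$

Now let $\mathbf x$ be uniform on $\{0,1\}^r$ and $\mathbf y=0$, so that $A=Q=0$. Let $\mathbf u$ be the unit vector with entries $r^{-1/2}$ in the $\mathbf y$-coordinates. Then $\langle\mathbf u,\nabla f\rangle=r^{1/4}\sin B$. This variable is centered, and by the central limit theorem $\mathbb E\sin^2B\to(1-e^{-2})/2$. Hence $J_{var}(f)\ge cn^{1/4}$ for large $n$, and (3) gives the claim.

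For classes of two functions $G$ and $R$ are comparable by Khintchine's inequality (see [6]). So the Gaussian inequality considered in [11] fails by the same factor. ■
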